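# Algorithmic fairness inequalities from a single sign change

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Camp (2025) that compares selection rates, error rates and predictive values across two groups under monotonic calibration and a monotone likelihood ratio. All ten inequalities in the theorem follow from one classical fact, whose proof we include: a function that changes sign once, from negative to positive, and has mean zero in the lower-risk group has nonnegative mean in the higher-risk group. The argument also identifies when the error rates are equal. It yields the theorem exactly as published whenever the calibration curve avoids 0 and 1 almost everywhere, and in particular whenever the curve is strictly increasing. For other curves, two of the published strict inequalities can become equalities. We give an example, characterize these cases, and prove all the remaining claims without further assumptions.

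## 1 Introduction

The dispute over the COMPAS recidivism score turned on which statistics a fair model should equalize. Angwin et al. (2016) reported that its error rates differed between Black and White defendants, while Dieterich et al. (2016) pointed to its similar predictive values. Chouldechova (2017) and Kleinberg et al. (2017) then showed that requirements of these two kinds generally conflict when outcome rates differ.

Camp (2025) determined the direction of the disparities, and bounded their size, for monotonically calibrated models whose score distributions have the *monotone likelihood ratio property* (MLRP). His proof, the only one of the full theorem that we know, has six lemmas with separate arguments. Error rates and predictive values are compared by rearranging double integrals. The longest step, the bound on selection rates, locates an auxiliary threshold, proves the bound there by contradiction using a second auxiliary point, and extends it to other thresholds by monotonicity.

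Our tools are classical. Lemma 1 below is a version of the sign-change lemma of Karlin & Rubin (1956); see also Lehmann & Romano (2005, Section 3.4). Lemma 2 is a standard consequence of likelihood ratio ordering (Shaked & Shanthikumar, 2007, Section 1.C). Gaebler & Goel (2025) used properties of this kind to compare decision rates and the success rates of positive decisions. We prove both lemmas and rely on no outside result about stochastic orders.

Our contribution is to obtain the whole theorem by substitution into Lemma 1:

- One substitution orders all six metrics, and its equality case decides which comparisons are strict.
- Three more give the disparity bounds, directly at the given threshold. They also show which selection rate bound applies, and bound the product of the two error rate disparities.

One correction is unavoidable. Camp allows the calibration curve to have flat stretches, and in that generality his strict inequalities for error rates are false (Section 3). We prove them in every case in which they are true.

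## 2 Main Results

A model assigns real scores to members of groups $P$ and $Q$, with densities $p$ and $q$. "Almost everywhere" (a.e.) refers to the pooled score distribution, with density $(p+q)/2$, so the ratio $p/q\in[0,\infty]$ is defined a.e. "Increasing" means nondecreasing.

**Definition 1.** The model is *monotonically calibrated* if, in both groups, the probability of a positive outcome given the score $x$ is $c(x)$, where $c$ is increasing and not a.e. constant. We extend $c$ to an increasing function $\mathbb R\to[0,1]$.

**Definition 2.** We write $p\succeq_{lr}q$ if $p(x_0)/q(x_0)\le p(x_1)/q(x_1)$ for almost every pair $x_0<x_1$. We write $p\succ_{lr}q$ if moreover $q\not\succeq_{lr}p$, in which case $p/q$ is not a.e. constant. The *MLRP* holds if $p\succeq_{lr}q$ or $q\succeq_{lr}p$.

An *upper interval* is a half-line extending to $+\infty$, or all of $\mathbb R$. Every comparison below comes from the following lemma.

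**Lemma 1.** *Let $p\succeq_{lr}q$, and let $V$ be an upper interval with $\int_Vq>0$. Suppose that $h$ is bounded and measurable, $h\ge0$ on $V$, $h\le0$ off $V$, and $\int hq=0$. Then $\int hp\ge0$, with equality iff $p$ is a constant multiple of $q$ a.e. on $\{h\ne0\}$.*

*Proof.* Let $\lambda$ be the essential infimum of $p/q$ on $V$, which is finite because $\int_Vq>0$. Then $p\ge\lambda q$ a.e. on $V$. Every point outside $V$ lies below every point of $V$, so $p\succeq_{lr}q$ gives $p\le\lambda q$ a.e. off $V$. Hence $h\,(p-\lambda q)\ge0$ a.e., and

$$\int hp=\int h\,(p-\lambda q)\ge0.$$

Equality forces $p=\lambda q$ a.e. on $\{h\ne0\}$. Conversely, if $p$ is a multiple of $q$ there, then $\int hp$ is a multiple of $\int hq=0$. □

From now on the model is monotonically calibrated. Fix a decision threshold $t$, and let $d$ be the indicator function of $[t,\infty)$.

**Definition 3.** For measurable $w,f:\mathbb R\to[0,1]$, the *weighted mean* of $f$ in group $P$ is

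$$m_P(w,f)=\frac{\int wfp}{\int wp},$$

provided the denominator is positive. We define $m_Q$ likewise. Since $c(x)$ is the probability of a positive outcome at score $x$, the usual metrics are the following weighted means.

| Metric | $w$ | $f$ |
|---|---|---|
| Outcome rate $O$ | $1$ | $c$ |
| Predicted positive rate $PPR=1-PNR$ | $1$ | $d$ |
| True positive rate $TPR=1-FNR$ | $c$ | $d$ |
| False positive rate $FPR=1-TNR$ | $1-c$ | $d$ |
| Positive predictive value $PPV$ | $d$ | $c$ |
| Complement of the negative predictive value, $1-NPV$ | $1-d$ | $c$ |

In every row $f$ is increasing, so the next lemma orders all six metrics at once.

**Lemma 2.** *If $p\succeq_{lr}q$, $f$ is increasing, and both means are defined, then $m_Q(w,f)\le m_P(w,f)$. Equality holds iff $p$ is a constant multiple of $q$ a.e. on the set where $w>0$ and $f\ne m_Q(w,f)$.*

*Proof.* Put $k=m_Q(w,f)$, $h=w(f-k)$ and $V=\{f\ge k\}$. Then $\int hq=0$. Also $\int_Vq>0$, since otherwise the weighted mean of $f$ in $Q$ would be less than $k$. Apply Lemma 1, noting that $\int hp=(m_P(w,f)-k)\int wp$. □

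**Definition 4.** The threshold $t$ is *admissible* if $O(P),O(Q)\in(0,1)$ and $PPR_Q$, $PNR_P$, $FNR_P$ and $FPR_Q$ are positive.

This is precisely Camp's hypothesis that the ratios in (7)–(10) of Theorem 1 below exist. At such a threshold, strictness can be read off from the equality case of Lemma 2.

**Lemma 3.** *Let $p\succ_{lr}q$ and let $t$ be admissible. Then $O(Q)<O(P)$ and $PPR_Q<PPR_P$. Moreover, $TPR_Q=TPR_P$ iff $p/q$ is a.e. constant on $\{c>0\}$, and $FPR_Q=FPR_P$ iff $p/q$ is a.e. constant on $\{c<1\}$.*

*Proof.* Suppose $O(P)=O(Q)=k$. By Lemma 2, $p/q$ is a.e. constant on $\{c\ne k\}$. Since $c$ has pooled mean $k$ and is not a.e. constant, both $\{c<k\}$ and $\{c>k\}$ have positive probability. The set $\{c=k\}$ lies between them, so the MLRP makes $p/q$ equal to the same constant a.e. there too. This contradicts $p\succ_{lr}q$.

Next, $PPR_Q$, $TPR_Q$ and $FPR_Q$ all lie in $(0,1)$. Admissibility and Lemma 2 give

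$$0<PPR_Q\le PPR_P<1,\qquad TPR_Q\le TPR_P<1,\qquad FPR_Q>0.$$

As $c$ is increasing, $FNR_P>0$ forces $c>0$ on $[t,\infty)$, and $FPR_Q>0$ forces $c<1$ on $(-\infty,t)$. Since $q$ has mass on both sides of $t$, we get $TPR_Q>0$ and $FPR_Q<1$.

Thus $d$, which takes only the values 0 and 1, never equals any of these three means. The set in Lemma 2 is therefore $\{w>0\}$, which is $\mathbb R$, $\{c>0\}$ and $\{c<1\}$ respectively. The first case rules out $PPR_Q=PPR_P$, and the other two give the stated conditions. □

The disparity bounds need only three more choices of $h$.

**Lemma 4.** *Let $p\succeq_{lr}q$ and let $t$ be admissible.*

*(a) If $PPR_Q\le O(Q)$, then $\dfrac{PPR_P}{PPR_Q}\ge\dfrac{O(P)}{O(Q)}$.*

*(b) If $PPR_Q\ge O(Q)$, then $\dfrac{PNR_Q}{PNR_P}\ge\dfrac{1-O(Q)}{1-O(P)}$.*

*(c) In either case, $\dfrac{FNR_Q}{FNR_P}\cdot\dfrac{FPR_P}{FPR_Q}\ge\dfrac{O(P)}{O(Q)}\cdot\dfrac{1-O(Q)}{1-O(P)}$.*

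*Proof.* Take $V=[t,\infty)$ and, respectively,

$$
\begin{aligned}
h_a&=O(Q)\,d-PPR_Q\,c,\\
h_b&=PNR_Q\,(1-c)-(1-O(Q))(1-d),\\
h_c&=\frac{FNR_Q}{1-O(Q)}\,(1-c)\,d-\frac{FPR_Q}{O(Q)}\,c\,(1-d).
\end{aligned}
$$

Since $0\le c\le1$, each is nonnegative on $V$ and nonpositive off $V$. For $h_a$ this uses $PPR_Q\le O(Q)$, and for $h_b$ it uses $PNR_Q\le1-O(Q)$. Their integrals against $p$ are

$$
\begin{aligned}
\textstyle\int h_ap&=O(Q)\,PPR_P-PPR_Q\,O(P),\\
\textstyle\int h_bp&=PNR_Q\,(1-O(P))-(1-O(Q))\,PNR_P,\\
\textstyle\int h_cp&=FNR_Q\,FPR_P\,\frac{1-O(P)}{1-O(Q)}-FPR_Q\,FNR_P\,\frac{O(P)}{O(Q)}.
\end{aligned}
$$

Replacing $P$ by $Q$ in these expressions shows that the integrals against $q$ vanish. By Lemma 1 the relevant expression is nonnegative in each case, which is the claim. □

We can now prove Camp's theorem, with its equality cases made exact.

**Theorem 1.** *Suppose that the model is monotonically calibrated, the MLRP holds in either direction, and $t$ is admissible. Consider the statements*

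1. $O(Q)<O(P)$
2. $PPR_Q<PPR_P$, *that is,* $PNR_P<PNR_Q$
3. $FNR_P<FNR_Q$, *that is,* $TPR_Q<TPR_P$
4. $FPR_Q<FPR_P$, *that is,* $TNR_P<TNR_Q$
5. $PPV_Q\le PPV_P$
6. $NPV_P\le NPV_Q$
7. $PPR_P/PPR_Q\ge O(P)/O(Q)$
8. $PNR_Q/PNR_P\ge(1-O(Q))/(1-O(P))$
9. $FNR_Q/FNR_P\ge O(P)/O(Q)$
10. $FPR_P/FPR_Q\ge(1-O(Q))/(1-O(P))$.

*Assume that one of (1)–(4) holds, or that (5) or (6) holds strictly. Then (1)–(6) all hold, as does at least one of (7), (8) and at least one of (9), (10), with exactly two exceptions:*

- *the two sides of (3) are equal when $p/q$ is a.e. constant on $\{c>0\}$;*
- *the two sides of (4) are equal when $p/q$ is a.e. constant on $\{c<1\}$.*

*Neither exception occurs if $0<c<1$ a.e., and in particular if $c$ is strictly increasing on the range of the model.*

*Proof.* The assumption says that some metric in the table is strictly larger for $P$ than for $Q$. By Lemma 2 with the groups exchanged, this rules out $q\succeq_{lr}p$. Hence $p\succ_{lr}q$.

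Lemma 2 gives $0<PPR_Q\le PPR_P<1$, so all predictive values are defined, and it then gives the weak forms of (1)–(6). Lemma 3 makes (1)–(4) strict apart from the two exceptions. Parts (a) and (b) of Lemma 4 give (7) or (8). Part (c) is the product of (9) and (10), so these cannot both fail.

If $0<c<1$ a.e., either exception would make $p/q$ a.e. constant, contrary to $p\succ_{lr}q$. Finally, a strictly increasing $c$ equals 0 or 1 at no more than two scores, and these have probability zero. □

Only the last sentence of the proof uses that the score distributions have no atoms. Everything else holds for discrete scores, with sums in place of integrals.

## 3 Example Analysis

We first show that the exceptions in Theorem 1 really occur. Let the scores lie in $[0,3]$, take $t=2$, and set

| | $[0,1)$ | $[1,2)$ | $[2,3]$ |
|---|---|---|---|
| $p$ | $1/5$ | $2/5$ | $2/5$ |
| $q$ | $1/3$ | $1/3$ | $1/3$ |
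| $c$ | $0$ | $1/2$ | $1/2$ |

Both $c$ and $p/q$ are increasing and nonconstant, and

$$O(P)=PPR_P=\tfrac25,\qquad O(Q)=PPR_Q=\tfrac13,\qquad FPR_P=\tfrac13,\qquad FPR_Q=\tfrac14,$$

$$FNR_P=FNR_Q=\tfrac12.$$

The threshold is admissible and (1) holds, but (3) fails. Reflecting the scores and exchanging both the groups and the outcomes gives an example in which (4) fails.

Theorem 1 of Camp (2025) is stated without these exceptions. The proof of his Lemma 4 treats equal false negative rates as forcing $p(x_0)q(x_1)=p(x_1)q(x_0)$ for almost all $x_0<t\le x_1$, but this is forced only where $c(x_0)c(x_1)>0$. His conclusion that equalized odds is impossible is unaffected: the right side of Lemma 4(c) exceeds 1 when $O(P)>O(Q)$, so the two exceptions never occur together. The example also attains equality in all three parts of Lemma 4.

For COMPAS, which has discrete scores, Camp observes that the MLRP holds and that monotonic calibration holds approximately. Let $P$ and $Q$ be the Black and White defendants in the tables of Larson et al. (2016), where scores of 5 or more count as positive. Then $PPR_Q\approx0.35$ is below $O(Q)\approx0.39$, so Lemma 4(a) predicts a selection rate ratio of at least $O(P)/O(Q)\approx1.3$. The observed ratio is about $1.7$. Lemma 4(c) predicts that the two error rate disparities have product at least about $1.6$, and the observed product is about $3.3$.

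## 4 Conclusion

The ten inequalities of Theorem 1 have one cause. Each comparison is governed by a function $h$ that changes sign once, and the MLRP supplies a function $p-\lambda q$ that changes sign at the same place, so their product is nonnegative. The same product shows when a disparity disappears. False negative rates ignore scores at which no positive outcomes occur, and false positive rates ignore scores at which no negative outcomes occur. Under the hypotheses of the theorem, an error rate agrees across the groups exactly when their densities are proportional on all the scores that it does not ignore.
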